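# Worst-case size of formulations for law invariant robust choice functions with multi-attribute prospects

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference robust choice models rate a prospect by its worst value over all choice functions that agree with $K$ elicited comparisons. For monotone, quasi-concave, Lipschitz and law invariant choice functions on $T$ equally likely scenarios, Wu, Haskell, Huang and Xu describe the resulting acceptance sets by a linear system with one $T\times T$ assignment block per elicited prospect. We ask whether the prospects can share these blocks. With one attribute they can: a known construction gives $O(K+T\log T)$ inequalities. We prove that with two attributes they cannot, in the worst case. If $K$ is at most a fixed power of $T$, some data sets require $\Omega(KT^2)$ constraints. This matches the existing formulation, although the acceptance set has dimension only $2T$. The bound allows any auxiliary variables and any convex constraints that each involve a bounded number of affine forms. It survives a sufficiently small inverse polynomial error. In the wider range $\log K=T^{o(1)}$, we obtain $(KT^2)^{1-o(1)}$.

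**Key words:** preference robust optimization, law invariance, multi-attribute choice models, extended formulations

## 1 Introduction

A decision maker (DM) can rarely state a choice function, but can often say which of two prospects is better. Preference robust optimization (PRO) collects the choice functions that are compatible with such answers and optimizes their lower envelope, the robust choice function (RCF). Wu et al. (2022) develop this approach for quasi-concave choice functions on multi-attribute prospects. In their experiments, law invariance greatly improves the decisions obtained from a given questionnaire.

Law invariance also enlarges the optimization problems. An answer about one prospect applies to all $T!$ of its rearrangements. Wu et al. handle these with a scaled doubly stochastic matrix for each prospect, so $K$ comparisons produce on the order of $KT^2$ variables. Without law invariance, their formulation grows only with the sum of $K$ and the dimension.

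In this paper we ask whether the product is necessary. Must every new comparison bring its own assignment block, or could one rearrangement system serve the whole questionnaire?

### 1.1 Motivating examples

**Example 1.1** (One attribute). Suppose the DM accepts several monetary prospects. Every mixture of their rearrangements can be obtained by sorting each prospect, mixing the sorted vectors, and applying one doubly stochastic matrix. A further comparison then adds only a mixing weight.

**Example 1.2** (Two attributes). Take two scenarios. Suppose the DM accepts a prospect with outcomes $(1,0),(-1,0)$ and another with outcomes $(0,1),(0,-1)$. By law invariance and diversification, the DM accepts the outcomes $x,-x$ whenever $\|x\|_1\le1$. If we mix first and rearrange afterwards, we only reach $x=\mu(p,1-p)$ with $|\mu|\le1$ and $p\in[0,1]$. This misses $x=(1/2,-1/2)$.

The second example defeats the obvious way of sharing a block. It says nothing about formulations with other auxiliary variables or with nonlinear constraints.

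### 1.2 Contributions

Our main result, Theorem 3.1, is a lower bound for all formulations of bounded *width*, where the width is the number of affine forms that one convex constraint may involve. This class includes linear programs and programs over small second-order, exponential or semidefinite cones. For a fixed number $N$ of attributes and $K$ at most a fixed power of $T$, the worst-case sizes compare as follows.

| | $N=1$ | $N\ge2$ |
|---|---|---|
| Without law invariance | $O(K+T)$ | $O(K+T)$ |
| With law invariance | $O(K+T\log T)$ | $\Theta(KT^2)$ |

The upper bounds follow from earlier work. Our contribution is the lower bound in the last cell. It shows that the formulation of Wu et al. has optimal order, and that the product arises from the combination of law invariance with a second attribute.

The lower bound also holds for sufficiently accurate approximations, for slightly perturbed data, and for the linear programs used to evaluate the RCF. For exact linear formulations with $T\ge32$ and $K\le T/4$, we give the explicit bound $KT^2/54-1$.

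### 1.3 Literature review

#### 1.3.1 Law invariant PRO models

Armbruster and Delage (2015) introduce PRO with pairwise comparisons for expected utility. Delage and Li (2018) treat convex risk measures and use assignment duality to impose law invariance. Wu et al. (2022) extend this reduction to quasi-concave, multi-attribute choice functions, and Wu et al. (2025) continue the study in a data-driven setting. Armbruster and Luedtke (2015) use transportation variables for multivariate dominance over a single benchmark. These works construct formulations, whereas we bound the size of all of them.

#### 1.3.2 Permutation invariant sets

Goemans (2015) shows that the smallest linear formulation of the permutahedron has size $\Theta(T\log T)$. Kaibel and Pashkovich (2011) extend his construction to the permutations of a whole polytope at additive cost; see also Kim et al. (2022). Fiorini et al. (2013) prove that the Birkhoff polytope needs $T^2$ inequalities. This gives a quadratic bound for one prospect when there are $T$ attributes.

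The formulation of Wu et al. combines Birkhoff polytopes through the disjunctive formulation of Balas (1998). Optimality of the pieces does not imply optimality of the combination. Indeed, with one attribute, $K$ pieces of size $T\log T$ can be combined at size $O(K+T\log T)$. Conforti et al. (2020) prove an optimality result for Balas's formulation, but it concerns the number of auxiliary variables for two polytopes.

#### 1.3.3 Lower bound methods

We use the factorization method of Yannakakis (1991), in the conic and approximate forms developed by Gouveia et al. (2013) and Braun et al. (2015). We also use the rank bound on fooling sets of Dietzfelbinger et al. (1996). That bound implies that a fooling set in dimension $2T$ has at most $(2T+1)^2$ elements (Fiorini et al., 2013), so no single fooling set can prove our theorem for growing $K$.

Kwan et al. (2022) construct polytopes with at most $K$ facets, dimension $K^{o(1)}$ and extension complexity $K^{1-o(1)}$. Fawzi (2019) and Saunderson (2020) use extremal combinatorics to obstruct lifts over products of small cones, and our counting argument is in the same spirit. We know of no earlier lower bound for permutation invariant hulls that multiplies the number of prospects by the cost of an assignment block.

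### 1.4 Organization

Section 2 gives the model and the upper bounds. Section 3 states the lower bounds and constructs the hard data sets. Section 4 extends the construction to long questionnaires. Section 5 discusses consequences and limits, and Section 6 concludes. Proofs are collected in the appendices.

## 2 Preference robust choice model

**Notation.** We write $[I]=\{1,\dots,I\}$ and use $\mathbb I\{\cdot\}$ for an indicator. Logarithms are natural. A prospect is a matrix $X\in\mathbb R^{T\times N}$ whose row $X(\omega)$ is the outcome in scenario $\omega$. All scenarios are equally likely, and $\mathbf 1$ is the all-ones prospect. For a permutation $\sigma$ of the scenarios, $\sigma(X)$ is the rearranged prospect. For a finite set $\Theta$ of prospects, let
$$\mathcal H(\Theta):=\operatorname{conv}\{\sigma(\theta):\theta\in\Theta,\ \sigma\text{ a permutation}\}+\mathbb R^{T\times N}_{\ge0}.$$

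### 2.1 Robust choice functions

An elicited comparison data set (ECDS) is a list $\mathcal E=\{(W_k,Y_k)\}_{k\in[K]}$, together with a normalizing prospect $W_0$. Let $\Theta$ be the set of all these prospects. The ambiguity set $\mathcal R_L(\mathcal E)$ consists of the functions $\phi:\mathbb R^{T\times N}\to\mathbb R$ such that:

- $\phi$ is non-decreasing, quasi-concave and $1$-Lipschitz for $\|\cdot\|_\infty$;
- $\phi(\sigma(X))=\phi(X)$ for all $X$ and $\sigma$ (law invariance);
- $\phi(W_0)=0$ and $\phi(W_k)\ge\phi(Y_k)$ for all $k\in[K]$.

Another Lipschitz modulus would only rescale the values. The RCF and its acceptance sets are
$$\psi(X):=\inf_{\phi\in\mathcal R_L(\mathcal E)}\phi(X),\qquad \mathcal A_v:=\{X:\psi(X)\ge v\},\quad v\le0.$$

Wu et al. (2022) take $W_0$ to be a most preferred member of $\Theta$. Under this convention, which we adopt for the upper bounds, their Theorems 5.2 and 5.3 give
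$$\mathcal A_v=v\mathbf 1+\mathcal H\big(\{\theta-\psi(\theta)\mathbf 1:\theta\in\Theta,\ \psi(\theta)\ge v\}\big).\tag{1}$$
For the lower bounds we need only a special case, which we prove directly.

**Lemma 2.1.** If $Y_k=W_0$ for all $k$, then $\mathcal A_v=v\mathbf 1+\mathcal H(\Theta)$ for all $v\le0$.

### 2.2 Formulations

**Definition 2.1** (Formulation). A formulation of a set $Q$, of *size* $r$ and *width* $d$, is a representation
$$Q=\{X:\exists y\text{ such that }(X,y)\in E\text{ and }F_l(X,y)\in C_l\text{ for all }l\in[r]\}.$$
Here $E$ is an affine subspace, each $F_l$ is an affine map into $\mathbb R^d$, and each $C_l\subseteq\mathbb R^d$ is convex. It is *linear* if $d=1$ and every $C_l$ is a closed half-line. It is an *$\varepsilon$-accurate formulation of $\mathcal A_v$* if $\mathcal A_v\subseteq Q\subseteq\mathcal A_{v-\varepsilon}$.

Equations and auxiliary variables are free of charge, and the coefficients may depend on the ECDS in any way. A second-order cone in $\mathbb R^p$ splits into at most $p$ constraints of width three (Ben-Tal and Nemirovski, 2001). So a bound for $d=3$ also bounds the total cone dimension of a second-order cone program.

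### 2.3 Upper bounds

**Proposition 2.2.** Every $\mathcal A_v$ has a linear formulation of size at most $(2K+1)T^2+TN$. If $N=1$, it has one of size $O(K+T\log T)$.

The first bound is the formulation of Wu et al. The second follows directly from Kaibel and Pashkovich (2011).

## 3 Lower bounds for multi-attribute prospects

**Theorem 3.1.** There are absolute constants $c_0,c_1,T_0$ with the following property. Let $N\ge2$, $T\ge T_0$ and $1\le K\le\exp(T^{1/10})$, and put $\alpha:=1+\log K/\log T$. There is an ECDS of $K$ comparisons between prospects in $[0,1]^{T\times N}$ such that, for all $d\ge1$ and $v\le0$, every $(TK)^{-c_0}$-accurate formulation of $\mathcal A_v$ of width $d$ has size at least
$$KT^2\,(2\alpha)^{-c_1d^2\alpha}.$$

**Corollary 3.2.** Fix $N\ge2$ and $d\ge1$, and let $T\to\infty$. Consider the smallest size of a width-$d$ formulation of $\mathcal A_v$, in the worst case over data sets with $K$ comparisons.

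(i) If $K\le T^a$ for a fixed $a$, this size is $\Theta(KT^2)$.

(ii) If $\log K=T^{o(1)}$, it is $(KT^2)^{1-o(1)}$.

Both statements also hold for $(TK)^{-c_0}$-accurate formulations.

The constants in Theorem 3.1 are poor. For short questionnaires, a simpler argument gives an explicit one.

**Theorem 3.3.** Let $N\ge2$, $T\ge32$ and $1\le K\le T/4$. There is an ECDS of $K$ comparisons for which every linear formulation of any $\mathcal A_v$, $v\le0$, has size at least $KT^2/54-1$.

### 3.1 Outline of proof of Theorem 3.1

We index valid inequalities and accepted prospects by triples $(t,j,k)$: a scenario, an outcome and an elicited prospect. There are on the order of $KT^2$ triples. Each inequality has positive slack at the prospects with the same triple. For two different triples, we try to make one of the two cross slacks vanish.

The fooling set bound prevents this from working for all pairs. We therefore attach random bits to the inequalities and prospects, and a cross slack vanishes when a few of these bits take the right values. A constraint that accounts for the positive slack of many triples must then avoid many independent events, so it can do so only with small probability. As a result, one constraint serves a bounded number of triples on average when $d$ and $\alpha$ are fixed.

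### 3.2 The hard data sets

We work with two attributes and set any others to zero. From now on, we number the comparisons by $k\in\{0,\dots,K-1\}$.

**Definition 3.1** (Tag map). A tag map is a map $g:\{0,\dots,K-1\}\to\{0,1\}^f$ such that $\sum_i g_i(k)$ does not depend on $k$, and the linear span $V_g$ of $g_1,\dots,g_f$ contains the functions $k\mapsto1$ and $k\mapsto k$.

Fix a tag map and integers $m,n\ge1$ with $T=m+2n+f+1$. Put
$$a_{j,k}:=jK+k,\qquad g_{f+1}(k):=n(K-1-k).$$
Let $\theta^k$ be a prospect with the following $T$ outcomes:

- $n$ *active* outcomes $(a_{j,k},1)$, for $j\in[n]$;
- $f+1$ *tag* outcomes $(g_i(k),i+1)$, for $i\in[f+1]$;
- $m+n$ copies of $(0,0)$.

All $\theta^k$ have the same mean vector. Let $W_0$ pay this mean in every scenario, and let $\mathcal E:=\{(\theta^k,W_0)\}_k$. Thus the DM accepts $K$ gambles in place of their common mean, as any risk-neutral DM may do.

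Since $W_0$ is an average of rearrangements of $\theta^0$, Lemma 2.1 gives
$$\mathcal A_v=v\mathbf 1+\mathcal H,\qquad \mathcal H:=\mathcal H(\{\theta^0,\dots,\theta^{K-1}\}).$$
All entries lie in $[0,TK]$. We keep this scale until the last step of the proof.

### 3.3 Valid inequalities

Divide the scenarios into *free* scenarios $\omega^F_t$ for $t\in[m]$, *paired* scenarios $\omega^P_{j,0},\omega^P_{j,1}$ for $j\in[n]$, and *tag* scenarios $\omega^G_i$ for $i\in[f+1]$.

A *triple* is an element $\rho=(t,j,k)$ of $[m]\times[n]\times\{0,\dots,K-1\}$. For $z\in\{0,1\}^n$, let $X_{\rho,z}$ be the following rearrangement of $\theta^k$:

- the $i$th tag outcome occurs in $\omega^G_i$;
- the outcome $(a_{j,k},1)$ occurs in $\omega^F_t$;
- for $i\ne j$, the outcome $(a_{i,k},1)$ occurs in $\omega^P_{i,z_i}$;
- all remaining scenarios receive $(0,0)$.

We say that $\rho=(t,j,k)$ *beats* $\rho'=(t',j',k')$ if
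$$\big(t'=t\text{ and }a_{j',k'}<a_{j,k}\big)\quad\text{or}\quad\big(t'\ne t\text{ and }a_{j',k'}\ge a_{j,k}\big).$$
Of any two distinct triples, at least one beats the other. We call a quantity *polynomially bounded* if its absolute value is at most $(TK)^c$ for an absolute constant $c$.

**Proposition 3.4.** Let $\rho=(t,j,k)$. Let $G\in V_g$ satisfy $G(k)=1$ and $G(k')\ge|2(k'-k)+1|$ for all $k'$. There is an affine function $S_{\rho,G}$, non-negative on $\mathcal H$ and with non-negative linear coefficients, such that:

(i) $S_{\rho,G}(X_{\rho,z})=2$ for all $z$.

(ii) $S_{\rho,G}(X_{\rho',z})=0$ whenever $\rho$ beats $\rho'=(t',j',k')$, $G(k')=|2(k'-k)+1|$, and either $j'=j$ or $z_j=\mathbb I\{k'\ge k\}$.

(iii) If $G$, $1$ and $k'\mapsto k'$ have polynomially bounded coefficients in terms of $g_1,\dots,g_f$, then $S_{\rho,G}$ has polynomially bounded coefficients.

When $K\le T/4$, each prospect can have its own tag. We may then take $G(k')=|2(k'-k)+1|$ throughout, and Theorem 3.3 follows from a short count (Appendix B.2).

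## 4 Long questionnaires

When $K$ exceeds $T$, the space $V_g$ is too small to contain all the functions $|2(k'-k)+1|$. We use random majorants that are often exact instead. The construction borrows the standard reduction of an integer comparison to equality tests on prefixes (see Nisan, 1993).

### 4.1 Short tags

Fix integers $B\ge2$ and $D\ge1$ with $K\le B^D\le BK$ and $DB+1\le T$. Write $k_1,\dots,k_D$ for the base-$B$ digits of $k$, most significant first. Let $x(k)$ be the vector formed by the constant $1$ and the $DB$ indicators $\mathbb I\{k_l=b\}$. We use
$$g(k):=x(k)^{\otimes4},\qquad f=(DB+1)^4.\tag{2}$$
The coordinates of $g(k)$ sum to $(D+1)^4$. The space $V_g$ contains every product of four affine functions of the digit indicators. So $g$ is a tag map.

Let $\beta=(\beta_{l,b})$ be an array of bits, indexed by $l\in[D]$ and $0\le b<B$. We say that $\beta$ *marks $k'$ at $k$* if $\beta_{l,k'_l}=1$ for the first $l$ with $k'_l\ne k_l$, and $\beta_{l,k'_l}=0$ for every later such $l$. This holds vacuously when $k'=k$.

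**Lemma 4.1.** For all $k$ and $\beta$ there is $G_{k,\beta}\in V_g$, with polynomially bounded coefficients, such that $G_{k,\beta}(k')\ge|2(k'-k)+1|$ for all $k'$. Equality holds whenever $\beta$ marks $k'$ at $k$.

### 4.2 Decomposing the slack matrix

For $\xi=(\beta,z)$ and $\xi'=(\beta',z')$, and triples $\rho=(t,j,k)$ and $\rho'$, define the square matrix
$$\mathbf S[(\rho,\xi),(\rho',\xi')]:=S_{\rho,G_{k,\beta}}(X_{\rho',z'}).$$
Its entries are non-negative and polynomially bounded, and its diagonal entries equal $2$. The next lemma is a version of the factorization theorems cited in Section 1.3.3.

**Lemma 4.2.** Suppose $Q$ has a formulation of size $r\ge1$ and width $d$. Take finitely many points of $Q$ and finitely many affine functions that are non-negative on $Q$. The matrix of their values is a sum of $r$ entrywise non-negative matrices, each of rank at most $d+1$.

**Proposition 4.3.** There is an absolute constant $c_2$ with the following property. Let $0\le\eta\le(TK)^{-c_2}$. Suppose the matrix obtained by adding $\eta$ to each entry of $\mathbf S$ is a sum of $r$ non-negative matrices of rank at most $d+1$. Then $r\ge mnK/\Gamma$, where
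$$\Gamma:=e\,(w!)^2\big(2q^2(12D)^q\big)^w,\qquad q:=(d+1)^2,\qquad w:=D+2.$$

The factor $\Gamma$ depends only on $d$ and $D$, and $D$ can be kept bounded when $K$ is polynomial in $T$. This yields Theorem 3.1.

## 5 Discussion

### 5.1 Evaluating the robust choice function

Wu et al. evaluate the RCF through linear programs over affine majorants. For our data sets, all prospects in $\Theta$ have RCF value zero. After a linear change of variables, the feasible set of their interpolation program for the full list of prospects is
$$\mathcal M:=\{(s,b):s\ge0,\ \|s\|_1\le1,\ b+\langle s,\sigma(\theta)\rangle\ge0\text{ for all }\theta\in\Theta\text{ and all }\sigma\}.$$
Their reduction describes this set with $O(KT^2+TN)$ inequalities.

**Proposition 5.1.** For the ECDS of Theorem 3.1, the bound of that theorem holds for every formulation of $\mathcal M$ of width $d$.

### 5.2 Perturbed data and risk measures

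Our prospects have repeated outcomes and equal means. Neither feature is essential.

**Proposition 5.2.** In the ECDS of Theorem 3.1, move $W_0$ and each $\theta^k$ by at most $\frac12(TK)^{-c_0}$ in $\|\cdot\|_\infty$. The bound of that theorem holds for every exact formulation of a resulting acceptance set.

The lower bound is also not specific to quasi-concavity. Restrict the ambiguity set to concave functions with $\phi(X+c\mathbf 1)=\phi(X)+c$, which is a multi-attribute version of the model of Delage and Li (2018). For our data, the function $u$ of Appendix A.1 vanishes on $\Theta$, because all members of $\Theta$ have the same total. It therefore belongs to the restricted set, and the acceptance sets at levels $v\le0$ are unchanged.

### 5.3 Limits of the result

Some restriction on accuracy is necessary. For data in $[0,1]^{T\times N}$, round the outcomes in (1) down to a grid of mesh $\varepsilon$ and merge equal outcomes within each block. This gives an $\varepsilon$-accurate linear formulation of size $O(KT(2+2/\varepsilon)^N+TN)$. We have not determined the best dependence on $\varepsilon$.

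Our bounds are worst-case statements and do not cover randomly sampled questionnaires. They do not apply to semidefinite blocks of unrestricted order or to integer variables. They also concern formulations and not running times, so they leave room for methods that generate cuts by solving assignment problems.

## 6 Conclusions

With one attribute, all elicited prospects can share a single rearrangement system. With two attributes and polynomially many comparisons, the worst case requires a constant fraction of an assignment block per comparison, in every formulation of bounded width. The formulations of Wu et al. therefore have optimal order in this range. It remains open whether the bound holds with an absolute constant for superpolynomial $K$, and whether large semidefinite blocks allow any sharing.

## A Proofs for Section 2 (preference robust choice model)

### A.1 Proof of Lemma 2.1 (acceptance sets)

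Define $u(X):=\max\{c:X-c\mathbf 1\in\mathcal H(\Theta)\}$. This function is finite, non-decreasing, concave and law invariant. It satisfies $u(X+c\mathbf 1)=u(X)+c$, so it is $1$-Lipschitz. Since $u\ge0$ on $\Theta$, the function $\phi_0:=\min\{u,0\}$ vanishes on $\Theta$ and belongs to $\mathcal R_L(\mathcal E)$.

Any $\phi\in\mathcal R_L(\mathcal E)$ is non-negative on $\Theta$. By law invariance, quasi-concavity and monotonicity, it is non-negative on $\mathcal H(\Theta)$. For $c=\phi_0(X)\le0$ we have $X-c\mathbf 1\in\mathcal H(\Theta)$, so
$$\phi(X)\ge\phi(X-c\mathbf 1)+c\ge c.$$
Hence $\psi=\phi_0$, which proves the lemma. ∎

### A.2 Proof of Proposition 2.2 (upper bounds)

Let $\Theta'$ be the finite set inside $\mathcal H$ in (1). It has at most $2K+1$ members. By Birkhoff's theorem, $X\in\mathcal A_v$ if and only if
$$X\ge v\mathbf 1+\sum_{\theta\in\Theta'}P_\theta\theta$$
for non-negative $T\times T$ matrices $P_\theta$ whose row and column sums all equal $p_\theta$, with $\sum_\theta p_\theta=1$. This gives the first bound.

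For $N=1$ we use Theorem 4 of Kaibel and Pashkovich (2011). It states that if a polytope $P\subset\mathbb R^T$ contains the sorted version of each of its vertices and has a linear formulation of size $r$, then the convex hull of its coordinate permutations has one of size $r+O(T\log T)$. Take $P$ to be the convex hull of the sorted members of $\Theta'$, so that $r\le2K+1$. Adding the orthant costs $T$ more inequalities. ∎

## B Proofs for Section 3 (lower bounds)

### B.1 Proof of Proposition 3.4 (valid inequalities)

For an outcome $y$, let $h(y):=2y_1-(2a_{j,k}-1)y_2$. Then $h(0,0)=0$ and
$$h(a_{i,k'},1)=2(a_{i,k'}-a_{j,k})+1.$$
This is positive if $a_{i,k'}\ge a_{j,k}$ and negative otherwise. In particular, it is negative for all $k'$ when $i<j$, and positive for all $k'$ when $i>j$. So
$$R(k'):=\sum_{i\ne j}|h(a_{i,k'},1)|$$
is affine in $k'$, and we can write $G+R=\sum_{i\in[f]}\gamma_ig_i$.

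Assign a sign $e_\omega$ to each free or paired scenario:

- $e_\omega=-1$ for $\omega^F_t$, for $\omega^P_{j,0}$, and for both $\omega^P_{i,0}$ and $\omega^P_{i,1}$ when $i<j$;
- $e_\omega=+1$ otherwise.

With $\omega$ ranging over free and paired scenarios, define
$$L(X):=\sum_{i\in[f]}\gamma_iX_1(\omega^G_i)-\sum_\omega e_\omega h(X(\omega)).$$
Call a rearrangement of $\theta^{k'}$ *aligned* if its $i$th tag outcome occurs in $\omega^G_i$ for every $i$. For an aligned $X$ we have $\sum_\omega|h(X(\omega))|=R(k')+|2(k'-k)+1|$. Therefore
$$L(X)=\big[G(k')-|2(k'-k)+1|\big]+\sum_\omega\big[|h(X(\omega))|-e_\omega h(X(\omega))\big]\ge0.\tag{3}$$

To handle the other rearrangements, let
$$\Pi(X):=\sum_{i\in[f+1]}i\,\big(i+1-X_2(\omega^G_i)\big).$$
The tag outcomes have the $f+1$ largest second coordinates, and these are distinct. By the rearrangement inequality, $\Pi$ vanishes on aligned rearrangements and is a positive integer on all others.

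Let $\Delta(X)$ be the sum of all entries of $X$ in the first two attributes, minus the common value of this sum on the $\theta^{k'}$. Set
$$S_{\rho,G}:=L+M\Pi+M'\Delta.$$
Here $M$ is the maximum of $|L|$ over all rearrangements of all $\theta^{k'}$, and $M'$ is the largest absolute linear coefficient of $L+M\Pi$. Then $S_{\rho,G}$ is non-negative on every rearrangement and has non-negative linear coefficients. So it is non-negative on $\mathcal H$. It equals $L$ on aligned rearrangements.

Now evaluate (3) at $X_{\rho',z}$. Only active outcomes contribute to the sum.

- An outcome in a paired scenario with index $i\ne j$ contributes zero, because its sign agrees with $e_\omega$.
- A paired scenario with index $j$ is occupied only if $j'\ne j$. There $h=2(k'-k)+1$, so the contribution is zero if $z_j=\mathbb I\{k'\ge k\}$.
- The outcome in $\omega^F_{t'}$ contributes zero exactly when $\rho$ beats $\rho'$.

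This proves (ii). If $\rho'=\rho$, the only nonzero term comes from $\omega^F_t$, where $h=1$ and $e_\omega=-1$. This proves (i).

Under the hypothesis of (iii), the slope and intercept of $R$ are polynomially bounded, and hence so is $\gamma$. The outcomes are at most $TK$, so $M$ and $M'$ are polynomially bounded as well. ∎

### B.2 Proof of Theorem 3.3 (short questionnaires)

Take $f=K$ and $g_i(k)=\mathbb I\{k=i-1\}$, so that $V_g$ contains every function of $k$. Let $n=\lceil T/6\rceil$. Then
$$m=T-2n-K-1\ge\tfrac{5}{12}T-\tfrac83\ge T/3,$$
and so $mn\ge T^2/18$. For $\rho=(t,j,k)$, let $S_\rho:=S_{\rho,G}$ with $G(k')=|2(k'-k)+1|$.

Suppose $\mathcal H$ has a linear formulation of size $r$. By Farkas's lemma, each $S_\rho$ is a non-negative combination of the $r$ slacks and the constant $1$ on the lifted feasible set. Hence the support of the matrix $(S_\rho(X_{\rho',z}))$ is a union of at most $r+1$ rectangles.

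Fix one rectangle. Let $\pi(\rho)$ be the fraction of $z\in\{0,1\}^n$ for which it contains the entry $S_\rho(X_{\rho,z})$, and let $\mathcal U:=\{\rho:\pi(\rho)>0\}$.

Suppose $\rho,\rho'\in\mathcal U$ and $\rho$ beats $\rho'$. The rectangle contains row $\rho$ and has no zero entry. By Proposition 3.4(ii), we must have $j\ne j'$, and every column $(\rho',z)$ of the rectangle has $z_j\ne\mathbb I\{k'\ge k\}$. So the members of $\mathcal U$ have distinct indices $j$. Moreover $\pi(\rho')\le2^{-\deg\rho'}$, where $\deg\rho'$ counts the members of $\mathcal U$ that beat $\rho'$.

List $\mathcal U$ by increasing degree. The first $p$ degrees sum to at least $p(p-1)/2$, so the $p$th is at least $\lceil(p-1)/2\rceil$. Thus
$$\sum_\rho\pi(\rho)\le1+2\big(\tfrac12+\tfrac14+\cdots\big)=3.$$
Every entry $S_\rho(X_{\rho,z})=2$ lies in some rectangle. Hence $3(r+1)\ge mnK\ge KT^2/18$. Each $\mathcal A_v$ is a translate of $\mathcal H$, so the theorem follows. ∎

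## C Proofs for Section 4 (long questionnaires)

### C.1 Proof of Lemma 4.1 (random majorants)

Let $\tau_i(k):=\sum_{l\ge i}k_lB^{D-l}$. For $i<D$, put $\operatorname{sg}_i(k'):=\operatorname{sign}(k'_i-k_i)$, with $\operatorname{sign}0=0$. Put $\operatorname{sg}_D(k'):=1$ if $k'_D\ge k_D$, and $-1$ otherwise. Define
$$\varphi_i(k'):=\operatorname{sg}_i(k')\big(2\tau_i(k')-2\tau_i(k)+1\big),\qquad p_i(k'):=1-\sum_{l<i}\mathbb I\{k'_l\ne k_l\}\,\beta_{l,k'_l},$$
and
$$G_{k,\beta}:=\sum_{i=1}^Dp_i^2\,\varphi_i.$$

Each summand is a product of four affine functions of the digit indicators of $k'$. Their coefficients are at most $2B^D\le2TK$ in absolute value. So $G_{k,\beta}\in V_g$, with polynomially bounded coefficients.

If $k'_i\ne k_i$, then $\tau_i(k')-\tau_i(k)$ is a nonzero integer with the sign of $k'_i-k_i$. If $k'_i=k_i$, then $\varphi_i(k')$ is $0$ for $i<D$ and $1$ for $i=D$. Hence every $\varphi_i$ is non-negative.

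Let $i^*$ be the first position where $k'$ and $k$ differ, with $i^*=D$ if $k'=k$. The summands with $i<i^*$ vanish. For $i=i^*$ we have $p_i=1$ and $\varphi_i=|2(k'-k)+1|$. The later summands are non-negative. If $\beta$ marks $k'$ at $k$, then $p_i(k')=0$ for all $i>i^*$, and they vanish too. ∎

### C.2 Proof of Lemma 4.2 (decomposition)

Let $\mathcal Y$ be the lifted feasible set and $E'$ its affine hull. Put $\mathcal Y_l:=\{\zeta\in E':F_l(\zeta)\in C_l\}$, so that $\mathcal Y=\bigcap_l\mathcal Y_l$. A relative interior point of $\mathcal Y$ is interior to every $\mathcal Y_l$ within $E'$.

For convex sets whose relative interiors meet, the support function of the intersection is the infimal convolution of the support functions, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1). So every affine function $S\ge0$ on $\mathcal Y$ can be written on $E'$ as $\sum_lS_l$, where $S_l$ is affine and non-negative on $\mathcal Y_l$.

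The set $\mathcal Y_l$ is invariant along every direction of $E'$ that leaves $F_l$ unchanged. Since $S_l$ is bounded below on $\mathcal Y_l$, it is constant along these directions. Hence $S_l$ is an affine function of $F_l(\zeta)\in\mathbb R^d$.

Choose one lift of each point and one decomposition of each function. The values of the $l$th summands at the lifts form a non-negative matrix of rank at most $d+1$. ∎

### C.3 Proof of Proposition 4.3 (counting argument)

Let $M_1,\dots,M_r$ be the summands. We may assume $r\le KT^2$. Call an index $(\rho,\xi)$ *heavy* for $l$ if its diagonal entry in $M_l$ is at least $2/r$. Every index is heavy for some $l$.

Draw $\xi=(\beta,z)$ with independent bits, where $z$ is uniform and each $\beta_{l,b}$ equals $1$ with probability $1/(D+1)$. Let $\pi_l(\rho)$ be the probability that $(\rho,\xi)$ is heavy for $l$. Then $\sum_l\sum_\rho\pi_l(\rho)\ge mnK$. It suffices to prove
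$$\sum_\rho\pi_l(\rho)\le\Gamma\quad\text{for each }l.\tag{4}$$
Fix $l$, and drop it from the notation.

**Step 1: a forbidden configuration.** For distinct triples $\rho=(t,j,k)$ and $\rho'=(t',j',k')$, say that $\xi=(\beta,z)$ *suits $\rho'$ at $\rho$* if both of the following hold:

- $\beta$ marks $k'$ at $k$;
- either $j'=j$ or $z_{j'}=\mathbb I\{k\ge k'\}$.

This event has probability at least
$$\frac12\cdot\frac1{D+1}\Big(1-\frac1{D+1}\Big)^{D-1}\ge\frac1{12D}=:\lambda.$$

Suppose $\xi$ suits $\rho'$ at $\rho$, and $\xi'=(\beta',z')$ suits $\rho$ at $\rho'$. By symmetry, assume that $\rho$ beats $\rho'$. Lemma 4.1 gives $G_{k,\beta}(k')=|2(k'-k)+1|$. Also, either $j=j'$ or $z'_j=\mathbb I\{k'\ge k\}$. So $\mathbf S[(\rho,\xi),(\rho',\xi')]=0$ by Proposition 3.4(ii).

We claim that there are no heavy indices $(\rho_0,\xi_0),\dots,(\rho_q,\xi_q)$ with distinct triples such that $\xi_i$ suits $\rho_{i'}$ at $\rho_i$ for all $i\ne i'$. Suppose there were. Then $q<mnK\le KT^2$. Let $A$ be the corresponding principal submatrix of $M_l$, and let $Z$ be the entrywise product of $A$ and $A^\top$. Then
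$$\operatorname{rank}Z\le(\operatorname{rank}A)^2\le q.$$

The diagonal entries of $Z$ are at least $4/r^2\ge4(KT^2)^{-2}$. The other entries lie in $[0,\eta(\Lambda+\eta)]$, where $\Lambda$ is the largest entry of $\mathbf S$. Since $\Lambda$ is polynomially bounded, a large absolute constant $c_2$ ensures
$$KT^2\,\eta(\Lambda+\eta)<4(KT^2)^{-2}.$$
Then $Z$ is strictly diagonally dominant and has rank $q+1$, a contradiction.

**Step 2: a sunflower.** For $\delta\in(0,1]$, let $\mathcal U_\delta:=\{\rho:\pi(\rho)\ge\delta\}$, and put
$$b_\delta:=q\lambda^{-q}\log(1/\delta),\qquad L_\delta:=q(2b_\delta+1).$$
We will show that $|\mathcal U_\delta|\le w!\,L_\delta^w$. Suppose not.

View each triple as the set of its $w=D+2$ coordinates $t,j,k_1,\dots,k_D$, each labelled by its position. The sunflower lemma of Erdős and Rado (1960) states that, for a positive integer $L$, more than $w!L^w$ distinct sets of size $w$ include $L+1$ sets whose pairwise intersections all coincide. With $L=\lfloor L_\delta\rfloor$, we obtain $\mathcal F\subseteq\mathcal U_\delta$ with $|\mathcal F|>L_\delta$. In each coordinate, the members of $\mathcal F$ are either all equal or all distinct.

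Fix $\rho\in\mathcal F$. The event that $\xi$ suits $\rho'$ at $\rho$ depends only on the bits $\beta_{i,k'_i}$ with $k'_i\ne k_i$, and on $z_{j'}$ if $j'\ne j$. These sets of bits are disjoint for different $\rho'\in\mathcal F\setminus\{\rho\}$. So the events are mutually independent.

**Step 3: finding the forbidden configuration.** Call a $q$-element subset of $\mathcal F\setminus\{\rho\}$ *blocked* at $\rho$ if there is no $\xi$ such that $(\rho,\xi)$ is heavy and $\xi$ suits all of its members at $\rho$. If there are $p$ pairwise disjoint blocked sets, independence gives
$$\delta\le\pi(\rho)\le(1-\lambda^q)^p,\qquad\text{so}\qquad p\le\lambda^{-q}\log(1/\delta).$$
Let $\mathcal B(\rho)$ be the union of a maximal disjoint family of blocked sets. Then $|\mathcal B(\rho)|\le b_\delta$, and every blocked set meets $\mathcal B(\rho)$.

Join each $\rho\in\mathcal F$ to the members of $\mathcal B(\rho)$. The resulting graph has average degree at most $2b_\delta$. By Turán's theorem, it has an independent set of size at least $|\mathcal F|/(2b_\delta+1)>q$. Choose $q+1$ triples from it. For each of them, the other $q$ form a set that is not blocked. This produces the configuration excluded in Step 1. Hence $|\mathcal U_\delta|\le w!\,L_\delta^w$.

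**Step 4: integration.** Since $L_\delta\le2q^2\lambda^{-q}(1+\log(1/\delta))$, we have
$$\sum_\rho\pi(\rho)=\int_0^1|\mathcal U_\delta|\,d\delta\le w!\,(2q^2\lambda^{-q})^w\int_0^\infty(1+y)^we^{-y}\,dy\le e\,(w!)^2(2q^2\lambda^{-q})^w=\Gamma.$$
This proves (4). ∎

### C.4 Proof of Theorem 3.1 (main lower bound)

Take $B=\lceil T^{1/10}\rceil$ and $D=\max\{1,\lceil\log K/\log B\rceil\}$. Then $K\le B^D\le BK$ and $D\le10\alpha$.

For large $T$, the assumption on $K$ gives $D\le T^{1/10}$. The tag map (2) therefore has $f\le81T^{4/5}\le T/4-1$. With $n=\lfloor T/4\rfloor$ and $m=T-2n-f-1$, we get $m\ge T/4$ and $mn\ge T^2/20$.

Use the ECDS of Section 3.2, with every prospect divided by $TK$. Consider an $\varepsilon$-accurate formulation of $\mathcal A_v$ of size $r$ and width $d$. After translation and rescaling, it describes a set $Q$ with
$$\mathcal H\subseteq Q\subseteq\mathcal H-\varepsilon TK\,\mathbf 1.$$
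Such a set is not an affine subspace, so $r\ge1$.

Let $\Lambda'$ be the largest sum of linear coefficients among the functions $S_{\rho,G_{k,\beta}}$. It is polynomially bounded by Proposition 3.4(iii) and Lemma 4.1. Put $\eta:=\varepsilon TK\Lambda'$. Each function $S_{\rho,G_{k,\beta}}+\eta$ is non-negative on $Q$, and each $X_{\rho,z}$ belongs to $Q$.

For $\varepsilon=(TK)^{-c_0}$ with $c_0$ a large absolute constant, we have $\eta\le(TK)^{-c_2}$. Lemma 4.2 and Proposition 4.3 give $r\ge KT^2/(20\Gamma)$. Finally,
$$\log(20\Gamma)=O\big(d^2D\log(2D)\big)=O\big(d^2\alpha\log(2\alpha)\big),$$
with absolute implied constants. ∎

### C.5 Proof of Corollary 3.2 (worst-case order)

The upper bounds follow from Proposition 2.2. In case (i), $\alpha\le1+a$, so Theorem 3.1 gives $\Omega(KT^2)$. In case (ii), $\log(2\alpha)=o(\log T)$ and $\alpha=\log(KT)/\log T$. Hence $(2\alpha)^{c_1d^2\alpha}=(KT)^{o(1)}$. ∎

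## D Proofs for Section 5 (discussion)

### D.1 Proof of Proposition 5.1 (affine majorants)

Express each function $S_{\rho,G_{k,\beta}}$ in the rescaled prospects and divide by $TK\Lambda'$. The result has the form $b+\langle s,\cdot\rangle$ with $(s,b)\in\mathcal M$. Each rescaled $X_{\rho,z}$ defines an affine function $(s,b)\mapsto b+\langle s,X_{\rho,z}\rangle$ that is non-negative on $\mathcal M$. The matrix of values is a positive multiple of $\mathbf S^\top$.

The set $\mathcal M$ is not an affine subspace, so any formulation has $r\ge1$. Apply Lemma 4.2, transpose the summands, and use Proposition 4.3 with $\eta=0$. ∎

### D.2 Proof of Proposition 5.2 (perturbed data)

Let $\varepsilon=(TK)^{-c_0}$, and let $\mathcal A'_v$ be an acceptance set for the perturbed data. By Lemma 2.1, the two acceptance sets are upward closed hulls of generators that differ by at most $\varepsilon/2$. Hence
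$$\mathcal A_v+\tfrac\varepsilon2\mathbf 1\subseteq\mathcal A'_v\qquad\text{and}\qquad\mathcal A'_v+\tfrac\varepsilon2\mathbf 1\subseteq\mathcal A_v.$$
So $\mathcal A_v\subseteq\mathcal A'_v-\tfrac\varepsilon2\mathbf 1\subseteq\mathcal A_{v-\varepsilon}$. An exact formulation of $\mathcal A'_v$ therefore translates into an $\varepsilon$-accurate formulation of $\mathcal A_v$ of the same size and width, and Theorem 3.1 applies. ∎
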